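\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Big\lVert #1\Big\rVert}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
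\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The optimal order of mini-batches in gradient descent\\ for least squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast mini-batch gradient descent with a constant step size can solve least squares problems when the order of the mini-batches may be chosen freely. After $T$ iterations, sampling with replacement leaves an error of order $T^{-1/2}$. Every method that permutes the mini-batches in each epoch, including random reshuffling, leaves a worst-case error of order at least $1/T$. We show that, given the number of mini-batches and a bound on the condition number, one fixed order brings a smooth average of the iterates within $\exp(-c\log^2T/\log\log T)$ of the least squares solution, for all data in all dimensions. This is faster than every power of $T$. We prove that it is optimal up to the constant $c$, even among orders chosen with full knowledge of the data. We also characterize the orders that avoid the step size-dependent limit of random reshuffling: the averaged iterates converge to the least squares solution on every problem if and only if the order is a normal sequence in the sense of Borel.
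\end{abstract}

\section{Introduction}

Mini-batch gradient descent updates the parameters of a model using one part of the training data at a time. The order in which these parts are visited does not affect the cost of an iteration, but it does affect the rate of convergence. For least squares regression, drawing the mini-batches independently and averaging the iterates gives an error of order $T^{-1/2}$ after $T$ iterations~\cite{BM13}. \emph{Random reshuffling}, which runs through a fresh permutation of the mini-batches in each epoch, improves this to about $1/T$~\cite{GOP21,RGP20}. No cleverer choice of permutations improves the exponent in the worst case~\cite{RLP22,CLY23}. (Throughout, error means distance to the solution. In terms of squared error, these are the familiar rates $1/T$ and $1/T^2$.)

The two sampling methods are limited for different reasons. Lok, Sonthalia and Rebrova~\cite{LSR24} computed the mean iterate of both exactly. With replacement, it converges to the least squares solution, and the remaining error is fluctuation. With random reshuffling the fluctuations are much smaller, but the mean iterate converges to a different point, which depends on the step size. Their comparison raises two questions. Which orders have the correct limit? And how fast can the method be if the order has the correct limit and also suppresses the fluctuations?

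In this paper, we answer both questions. The $1/T$ barrier turns out to come from the division of time into epochs. Without that restriction, the best possible rate is faster than every polynomial, and it is attained without looking at the data.

\paragraph{Contributions.}
Let $B$ be the number of mini-batches, $\kappa$ a bound on the condition number, and $\alpha$ the step size.
\begin{itemize}[leftmargin=*]
\item \textbf{Orders with the correct limit.} At any fixed step size, the averaged iterates converge to the least squares solution on every problem if and only if every word of length $k$ appears in the order with frequency $B^{-k}$, for every $k$ (Theorem~\ref{thm:normal}).

\item \textbf{Superpolynomial convergence.} For $T\ge(B\kappa)^C$, we construct an order and a step size, depending only on $B$, $\kappa$ and $T$, for which a fixed smooth average of the iterates has error at most
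\[
\exp\Big(-c\,\frac{\log^2T}{\log(B\log T)}\Big)
\]
on every problem (Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}). Here $c$ and $C$ are absolute constants. The update rule is unchanged, and the only additional memory that depends on the dimension is the running average.

\item \textbf{A matching lower bound.} On a suitable problem, no order, constant step size and average of the iterates improves on this rate, except in the value of $c$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The bounds also match at each small fixed step size. There the optimal error is $T^{-\Theta(\gamma)}$ with $\gamma=\log(1/\alpha)/\log(B\log(1/\alpha))$.
\end{itemize}

\subsection{Related works}

\paragraph{Random reshuffling.}
The asymptotic advantage of random reshuffling was proved in~\cite{GOP21}. For quadratics, its mean squared error is $T^{-2}+B^2T^{-3}$ up to logarithmic factors and the dependence on $\kappa$~\cite{SS20,RGP20}. A recent comparison with independent sampling at large step sizes is given in~\cite{Liu26}. The bias of the mean iterate is interpreted as implicit regularization in~\cite{SDBD21}, and is described exactly for least squares in~\cite{LSR24}, whose model we use.

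\paragraph{Designed orders.}
The closest works are those of Rajput, Lee and Papailiopoulos~\cite{RLP22} and Cha, Lee and Yun~\cite{CLY23}. The first shows that permutations chosen with knowledge of the problem can give exponential convergence in one dimension. It also shows that, for fixed $B$, there are quadratics in higher dimensions on which all permutations give squared error $\Omega(T^{-2})$. The second sharpens this bound and extends it to weighted averages of end-of-epoch iterates. The rate $\widetilde O(T^{-2})$ is attained by gradient balancing~\cite{LGD22}, and is also the rate obtained from low-discrepancy example selection~\cite{LMD22}. Schemes that reverse permutations are studied in~\cite{RLP22,NPK26}. To our knowledge, no order was previously known to have worst-case squared error $o(T^{-2})$ in arbitrary dimension.

\paragraph{Bias at a constant step size.}
Independent sampling is unbiased for quadratic losses, but not for general ones~\cite{BM13,DDB20}. Markovian sampling is in general biased even for quadratics~\cite{HCX22}. The usual remedy is to extrapolate from several runs with different step sizes~\cite{DDB20,HCX22,EVV26}. We use one run, one step size and nonnegative weights.

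\paragraph{Numerical integration and quantization.}
Several of our tools come from these fields. Theorem~\ref{thm:normal} is analogous to the role of completely uniformly distributed sequences in the simulation of Markov chains~\cite{Che67,OT05}. Reweighting a random sample so that it integrates given functions exactly is the method of control variates~\cite{PS19}, and hypercontractivity was used to obtain positive weights in~\cite{HOL23}. We realize such weights by high-order sigma--delta modulation~\cite{DD03}, with the sparse filters of G\"unt\"urk~\cite{Gun03}. Our averaging window is the one used to accelerate quasiperiodic averages in~\cite{DY18}. The rank argument in the lower bound is modeled on the classical bound for the number of nodes of a cubature formula~\cite{Str71}.

\section{Model}\label{sec:model}

Let the data $\bX\in\R^{n\times p}$, $\by\in\R^n$ be split into $B\ge2$ mini-batches $(\bX_b,\by_b)$ of equal size, with losses $L_b(\bbeta):=\frac{B}{2n}\norm{\by_b-\bX_b\bbeta}^2$. An \emph{order} is a sequence $b_1,b_2,\dots$ in $[B]:=\{1,\dots,B\}$. Mini-batch gradient descent with this order and step size $\alpha$ is the iteration
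\[
\bbeta_t=\bbeta_{t-1}-\alpha\nabla L_{b_t}(\bbeta_{t-1}).
\]
An order is \emph{permutation-based} if it is a concatenation of permutations of $[B]$. The output after $T$ iterations is $\sum_{t=1}^Tw_t\bbeta_t$, where the weights $w_t$ sum to one. We call the weights \emph{convex} if they are also nonnegative.

Let $\bW_b:=\frac Bn\bX_b^\tran\bX_b$ and $\bW:=\frac1B\sum_b\bW_b$. Let $\hbeta$ be the least squares solution and $\bg_b:=\nabla L_b(\hbeta)$, so that $\sum_b\bg_b=\mathbf0$. The error $\be_t:=\bbeta_t-\hbeta$ satisfies
\begin{equation}\label{eq:rec}
\be_t=(\bI-\alpha\bW_{b_t})\be_{t-1}-\alpha\bg_{b_t}.
\end{equation}
For $\kappa\ge8$, let $\cP(B,\kappa)$ be the class of all problems, with any $n$ and $p$, such that
\begin{equation}\label{eq:class}
\bW_b\preceq\bI\ \text{ for all }b,\qquad \bW\succeq\kappa^{-1}\bI,\qquad \frac1B\sum_{b=1}^B\norm{\bg_b}^2\le1,\qquad\norm{\be_0}\le1.
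\end{equation}
We take $\alpha\in(0,1]$. Apart from the bound on the condition number, the conditions in~\eqref{eq:class} are normalizations, since~\eqref{eq:rec} is linear in $(\be_0,\bg_1,\dots,\bg_B)$. The matrices $\bW_b$ may be singular, so mini-batches of size one are allowed. If $\bW$ itself is singular, the results apply on its range, with $\hbeta$ the least squares solution closest to $\bbeta_0$. All logarithms are natural unless a base is shown.

\paragraph{Outline.}
Section~\ref{sec:limit} characterizes the orders with the correct limit. Section~\ref{sec:upper} describes the fast order, and Section~\ref{sec:lower} shows that it is optimal. Section~\ref{sec:needed} explains why averaging and the quadratic loss are both needed. Complete proofs are in the appendices.

\section{Analysis of mini-batch gradient descent with a general order}

\subsection{Orders with the correct limit}\label{sec:limit}

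An infinite order is \emph{normal} if, for every $k$ and every word $x\in[B]^k$, the set of times $t$ with $(b_{t+1},\dots,b_{t+k})=x$ has density $B^{-k}$.

\begin{theorem}\label{thm:normal}
Fix $\alpha\in(0,1]$ and an infinite order. Then $\frac1T\sum_{t=1}^T\bbeta_t\to\hbeta$ for every problem in $\cP(B,\kappa)$ if and only if the order is normal.
\end{theorem}

The proof is given in Appendix~\ref{app:normal}. Its main point is that least squares problems can detect the frequency of every word. The theorem shows that randomness is not needed for the correct limit: for example, one can use the digits of $1,2,3,\dots$ written in base $B$. On the other hand, a permutation-based order never uses the same mini-batch three times in a row, so it is never normal. The failure observed in~\cite{LSR24} is therefore shared by every method of sampling without replacement.

Reducing the step size reduces this bias, but also slows the decay of the initial error. The result is the $1/T$ barrier of~\cite{RLP22,CLY23}. For comparison with our main theorem, we record a version that also allows averaging over the iterates inside each epoch; see Appendix~\ref{app:barriers}.

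\begin{proposition}\label{prop:epoch}
For each $B$ there are a constant $c_B>0$ and a problem in $\cP(B,8)$ such that $\norm{\sum_{t=1}^Tw_t\bbeta_t-\hbeta}\ge c_B/T$ for all $T$, all $\alpha\in(0,1]$, all permutation-based orders and all convex weights.
\end{proposition}

\subsection{An order with superpolynomial convergence}\label{sec:upper}

Let $\omega(x):=\exp(-1/(x(1-x)))$ for $0<x<1$, and $\omega(x):=0$ otherwise. We use the smooth average
\begin{equation}\label{eq:avg}
\bar\bbeta_T:=\frac{\sum_{t=1}^T\omega(t/T)\,\bbeta_t}{\sum_{t=1}^T\omega(t/T)}.
\end{equation}
The rate at step size $\alpha$ is governed by the two quantities
\[
H:=B\log(1/\alpha),\qquad \gamma:=\frac{\log(1/\alpha)}{\log H}.
\]

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C_0>0$ with the following property. If $\alpha\le(B\kappa)^{-8}$ and $T\ge\alpha^{-C_0}$, then there is an order $b_1,\dots,b_T$, depending only on $(B,\kappa,\alpha,T)$, such that
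\[
\norm{\bar\bbeta_T-\hbeta}\le T^{-c\gamma}\qquad\text{for every problem in }\cP(B,\kappa).
\]
\end{theorem}

Since $\gamma\to\infty$ as $\alpha\to0$, \emph{any prescribed polynomial rate is attained at a step size that does not depend on $T$}. The proof, in Appendix~\ref{app:upper}, has three steps.
\begin{enumerate}[(i),leftmargin=*]
\item The error $\be_t$ is essentially a function of the recent mini-batch indices. For all problems at once, this function lies within about $\alpha^{J/4}$ of a fixed space of dimension $H^{O(J)}$. It is crucial that this dimension involves $\log(1/\alpha)$, rather than the memory length $1/\alpha$.
\item We draw a dictionary of $H^{O(J)}$ long random words with a common ending. We then weight the words so that the relevant statistics take exactly their expected values under independent sampling.
\item We concatenate words from the dictionary by a greedy rule. Seen through the window $\omega$, the frequencies of the words agree with their weights up to a negligible error.
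\end{enumerate}
A horizon of $T$ allows $J$ to be of order $\log T/\log H$, which gives the stated rate. The random draw succeeds with probability at least $1/2$, and none of the steps uses the data.

\begin{remark}[Why epochs must be abandoned]
The following identity gives some intuition. If $\xi_t=\pm1$ records which of two mini-batches is used at time $t$, then the second-order part of the error involves sums such as
\[
2\sum_{s<t}\xi_s\xi_t=\Big(\sum_t\xi_t\Big)^2-\sum_t\xi_t^2
\]
over the last $1/\alpha$ or so iterations. Under independent sampling, the two terms on the right cancel on average. Balancing the mini-batches in each epoch removes the first term and leaves the second. Our order looks independent on the time scale $1/\alpha$ and is balanced only on much longer scales.
\end{remark}

\subsection{Optimality}\label{sec:lower}

The next result shows that the exponent in Theorem~\ref{thm:upper} is correct up to an absolute constant.

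\begin{theorem}\label{thm:lower}
If $\alpha\le(8B)^{-8}$ and $T\ge1/\alpha$, then there is a problem in $\cP(B,8)$ such that
\[
\Norm{\sum_{t=1}^Tw_t\bbeta_t-\hbeta}\ge T^{-38\gamma}
\]
for every order and all real weights with $\sum_tw_t=1$.
\end{theorem}

The problem is fixed before the order and the weights. The bound therefore covers random orders, orders that adapt to the observed gradients, and any extrapolation within the affine hull of the iterates. The proof, in Appendix~\ref{app:lower}, starts from a problem whose stationary covariance under independent sampling has more than $T$ eigenvalues that are not too small. We embed it in a larger least squares problem, where an accurate output would reproduce this covariance from $T$ matrices of rank one.

Optimizing the step size gives the minimax rate.

\begin{corollary}[Optimal rate]\label{cor:minimax}
There are absolute constants $c,C>0$ such that the following hold for $T\ge(B\kappa)^C$, with $\Lambda:=\log^2T/\log(B\log T)$.
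\begin{enumerate}[(i)]
\item There are a step size and an order such that $\norm{\bar\bbeta_T-\hbeta}\le e^{-c\Lambda}$ for every problem in $\cP(B,\kappa)$.
\item There is a problem in $\cP(B,\kappa)$ such that $\norm{\sum_{t=1}^Tw_t\bbeta_t-\hbeta}\ge e^{-C\Lambda}$ for every $\alpha\in(0,1]$, every order and all convex weights.
\end{enumerate}
\end{corollary}

Thus, in the worst case, knowing the data can improve only the constant in the exponent.

\subsection{The roles of averaging and of the quadratic loss}\label{sec:needed}

Averaging cannot be omitted. Proposition~\ref{prop:rank} below, with $m=2$ and $j=1$, gives a problem on which the last iterate has error at least $e^{-20}\alpha B^{-1}(T+2)^{-3/2}$ for every order. A step size below $1/(2T)$ need not even halve the initial error. Hence the last iterate converges at best polynomially in the worst case.

The quadratic loss is also essential. For general smooth and strongly convex losses, the $1/T$ barrier holds for all orders, as a short argument in Appendix~\ref{app:barriers} shows.

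\begin{proposition}\label{prop:kink}
For each $B$ there are $\frac12$-strongly convex functions $L_1,\dots,L_B$ on $\R^2$ with $1$-Lipschitz gradients, whose sum is minimized at $\mathbf0$ and which satisfy $\norm{\nabla L_b(\mathbf0)}\le1$, such that the following holds. Starting from $\bbeta_0=(\frac12,\frac12)$, we have $\norm{\sum_{t=1}^Tw_t\bbeta_t}\ge1/(140T)$ for every $T$, every $\alpha\in(0,1]$, every order and all convex weights.
\end{proposition}

\section{Conclusion}

We showed that the orders for which mini-batch gradient descent has the correct limit on least squares problems are exactly the normal sequences. For a fixed number of mini-batches and condition number, the best order has error $\exp(-\Theta(\log^2T/\log\log T))$, whereas sampling without replacement cannot beat $1/T$.

These results describe what the order alone can achieve. Methods that change the update, such as full-batch or variance-reduced gradient descent, converge linearly. Our constants are large and have not been optimized, and we make no claim about the regime of few epochs. It would be interesting to find the smallest horizon at which some order beats all permutation-based ones. We also do not know whether Corollary~\ref{cor:minimax}(ii) remains true for varying step sizes.

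\appendix
\section*{Appendices}

\begin{itemize}
\item Appendix~\ref{app:normal} proves the characterization of orders with the correct limit.
\item Appendix~\ref{app:upper} constructs the fast order.
\item Appendix~\ref{app:lower} proves the lower bound and the minimax rate.
\item Appendix~\ref{app:barriers} proves the two $1/T$ barriers.
\end{itemize}

\paragraph{Notation.}
Put $\bA_b:=\bI-\alpha\bW_b$, $\bA:=\bI-\alpha\bW$ and $\Delta_b:=\bW_b-\bW$. These matrices have norm at most one, and $\norm{\bg_b}\le\sqrt B$. Running~\eqref{eq:rec} along a word $x=(x_1,\dots,x_\ell)$ sends $\be$ to $\Pi(x)\be+\bff(x)$, where
\[
\Pi(x):=\bA_{x_\ell}\cdots\bA_{x_1},\qquad \bff(x):=-\alpha\sum_{t=1}^\ell\bA_{x_\ell}\cdots\bA_{x_{t+1}}\bg_{x_t}.
\]
Expectations over letters and words refer to the uniform distribution. We fix functions $\chi_1,\dots,\chi_{B-1}$ on $[B]$ that, together with the constant $1$, are orthonormal under this distribution. Then $\sum_i\chi_i(b)^2=B-1$ for each $b$.

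Any matrices $\bW_b\succ\mathbf0$ and vectors $\bg_b$ with sum zero come from a least squares problem: take $n=Bp$, $\bX_b=\sqrt p\,\bW_b^{1/2}$ and $\by_b=\bX_b(\hbeta-\bW_b^{-1}\bg_b)$. We therefore specify hard problems through $(\bW_b,\bg_b,\be_0)$. The \emph{direct sum} of $Q$ such problems has block diagonal matrices $\bW_b$, and its vectors $\bg_b$ and $\be_0$ are the concatenated vectors multiplied by $Q^{-1/2}$. This operation preserves $\cP(B,\kappa)$, and the squared error of the direct sum is the mean of the $Q$ squared errors.

\section{Orders with the correct limit}\label{app:normal}

Let $\Omega$ be the compact space of \emph{pasts} $x=(x_0,x_1,\dots)$ with entries in $[B]$, where $x_0$ is the most recent letter. If an order is extended to times $t\le0$, its past at time $t$ is $x^{(t)}:=(b_t,b_{t-1},\dots)$. Call a problem \emph{regular} if $\frac12\bI\preceq\bW_b\preceq\bI$ for all $b$. For a regular problem, the series
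\[
\bF(x):=-\alpha\sum_{s\ge0}\bA_{x_0}\cdots\bA_{x_{s-1}}\bg_{x_s}
\]
is jointly continuous in $(\alpha,x)\in(0,1]\times\Omega$. The sequence $\bF(x^{(t)})$ solves~\eqref{eq:rec}, so
\begin{equation}\label{eq:past}
\norm{\be_t-\bF(x^{(t)})}\le(1-\alpha/2)^t\,\norm{\be_0-\bF(x^{(0)})}.
\end{equation}

\begin{lemma}\label{lem:rigid}
Fix $\alpha\in(0,1]$. If a probability measure $\nu$ on $\Omega$ satisfies $\int\bF\,d\nu=\mathbf0$ for every regular problem, then $\nu$ is the uniform product measure.
\end{lemma}

\begin{proof}
Fix vectors $\bg_b$ with sum zero. For a tuple $\bS=(\bS_b)$ of complex matrices of norm less than one, let
\[
G(\bS):=\sum_{s\ge0}\int\bS_{x_0}\cdots\bS_{x_{s-1}}\bg_{x_s}\,d\nu(x).
\]
Suppose the $\bS_b$ are real and symmetric. The function $\zeta\mapsto G\big((1-\zeta)(1-\tfrac34\alpha)\bI+\zeta\bS\big)$ is holomorphic near $[0,1]$. By hypothesis it vanishes for small real $\zeta$, so $G(\bS)=\mathbf0$. Applying this to small multiples of an arbitrary symmetric tuple shows that each term of the series vanishes separately, for all symmetric tuples.

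Given a word $(a_0,\dots,a_{s-1})$, work in $\R^{s+1}$ with orthonormal basis $\bv_0,\dots,\bv_s$, and take
\[
\bS_b=\sum_{r:\,a_r=b}(\bv_r\bv_{r+1}^\tran+\bv_{r+1}\bv_r^\tran),\qquad\bg_b=\chi_i(b)\bv_s.
\]
The only walk of length $s$ from $0$ to $s$ on a path is the direct one. So $\bv_0^\tran\bS_{x_0}\cdots\bS_{x_{s-1}}\bv_s$ is the indicator that $x_r=a_r$ for all $r<s$, and
\[
\sum_b\chi_i(b)\,\nu(x_0=a_0,\dots,x_{s-1}=a_{s-1},x_s=b)=0\qquad\text{for all }i.
\]
These probabilities therefore do not depend on $b$. Induction on $s\ge0$ completes the proof.
\end{proof}

For the converse, we must allow singular $\bW_b$. The next lemma is of a classical type~\cite{AA65,Mes96}, and we include a proof.

\begin{lemma}\label{lem:bounded}
Fix a problem in $\cP(B,\kappa)$ and $\alpha\in(0,1]$. There is $\theta<1$ such that $\norm{\Pi(x)}\le\theta$ whenever $x$ contains every letter. Moreover, $\bff$ is bounded on the set of all finite words.
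\end{lemma}

\begin{proof}
Constants in this proof may depend on the problem and on $\alpha$. For $S\subseteq[B]$, let $\mathbf P_S$ be the orthogonal projector onto $V_S:=\sum_{b\in S}\mathrm{Range}(\bW_b)$. By equivalence of norms, $\norm{\mathbf P_S\bu}\le C\sum_{b\in S}\norm{\bW_b\bu}$ for all $\bu$.

Let the set of letters of $x$ be exactly $S$. Take a unit vector $\bu_0\in V_S$, and put $\bu_t:=\bA_{x_t}\bu_{t-1}$ and $\delta^2:=1-\norm{\Pi(x)\bu_0}^2$. Then
\[
\alpha\norm{\bW_{x_t}\bu_{t-1}}^2\le\norm{\bu_{t-1}}^2-\norm{\bu_t}^2\le\delta^2.
\]
Suppose $b$ first appears at time $t$, and let $S'$ be the set of earlier letters. The earlier steps fix $V_{S'}^\perp$ pointwise, so $\norm{\bu_{t-1}-\bu_0}\le2\norm{\mathbf P_{S'}\bu_0}$. Hence $\norm{\bW_b\bu_0}\le\delta/\sqrt\alpha+2\norm{\mathbf P_{S'}\bu_0}$. Induction over the at most $B$ first appearances gives $1=\norm{\mathbf P_S\bu_0}\le C'\delta$. Thus $\Pi(x)$ has norm at most some fixed $\theta<1$ on $V_S$. Taking $S=[B]$ proves the first claim.

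We prove the second claim by induction on $|S|$. Cut $x$ greedily into shortest segments that contain all of $S$, followed by a remainder that does not. Each segment misses a letter of $S$ once its last letter is removed. So, by induction, $\bff$ is uniformly bounded on the segments and on the remainder. These values lie in $V_S$, because $\bg_b\in\mathrm{Range}(\bW_b)$. Since each segment contracts $V_S$ by $\theta$, a geometric series bounds $\bff(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Suppose the averages converge to $\hbeta$ on every problem in the class. After scaling the $\bg_b$, this includes every regular problem with $\be_0=\mathbf0$. By~\eqref{eq:past}, every weak limit point of $\frac1T\sum_{t\le T}\delta_{x^{(t)}}$ satisfies the hypothesis of Lemma~\ref{lem:rigid}, and so is uniform. Hence the order is normal.

Conversely, suppose the order is normal. By Lemma~\ref{lem:bounded}, $C:=\sup_t\norm{\be_t}$ is finite. If $x$ is the word of the last $\ell$ letters at time $t\ge\ell$, then $\norm{\be_t-\bff(x)}\le C\norm{\Pi(x)}$. Normality gives
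\[
\limsup_{T\to\infty}\Norm{\frac1T\sum_{t=1}^T\be_t}\le\norm{\E\,\bff(x)}+C\,\E\norm{\Pi(x)},
\]
where $x$ is now uniform in $[B]^\ell$. The first term is zero, by independence of the letters and $\E\,\bg_b=\mathbf0$. The second tends to zero as $\ell\to\infty$ by Lemma~\ref{lem:bounded}.
\end{proof}

\section{Construction of the fast order}\label{app:upper}

Throughout this appendix we assume the hypotheses of Theorem~\ref{thm:upper}. They imply $\log(1/\alpha)\ge22$ and $H\le1/\alpha$, so $\gamma\ge1$. Set
\begin{gather*}
\varepsilon:=e^{-\log^2T},\qquad \ell:=\lceil\alpha^{-2}\log^2T\rceil,\qquad J:=\Big\lfloor\frac{\log T}{216\log H}\Big\rfloor,\qquad k:=2\lceil\log T\rceil,\\
M:=\lceil10^7H^{18J}\rceil,\qquad P:=2\ell M,\qquad\sigma:=12M^2.
\end{gather*}
The dictionary will consist of $M$ words of length $P$. By taking $C_0$ large, we may assume that $T$ and $J$ exceed any given absolute constant. Since $H^{54J}\le T^{1/4}$, we may also assume that
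\begin{equation}\label{eq:room}
6\sigma k^3P\le\sqrt T.
\end{equation}
Constants in $O(\cdot)$ are absolute.

\subsection{Reduction to a few statistics}

Call $x\in[B]^\ell$ \emph{contracting} if $\norm{\Pi(x)}\le\varepsilon$ for every problem in $\cP(B,\kappa)$.

\begin{lemma}\label{lem:forget}
A uniform word in $[B]^\ell$ is contracting with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
The word contains $n_0:=\lfloor\ell/(2B^2)\rfloor$ disjoint consecutive pieces of length $2B^2$. Each piece misses some letter with probability at most $Be^{-2B}\le1/16$. So, except with probability $2^{n_0}16^{-n_0/2}=2^{-n_0}$, at least half of the pieces contain every letter.

For such a piece, $(B/\kappa)\bI\preceq\sum_t\bW_{x_t}\preceq2B^2\bI$. Its product differs from $\bI-\alpha\sum_t\bW_{x_t}$ by at most $(2B^2\alpha)^2$ in norm, and so has norm at most $1-\alpha B/\kappa+4B^4\alpha^2\le1-\alpha/\kappa$. Therefore $\norm{\Pi(x)}\le e^{-\alpha n_0/(2\kappa)}$. Finally,
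\[
2^{-n_0}\le e^{-\alpha n_0/(2\kappa)}\le e^{-\alpha\ell/(8B^2\kappa)}\le\varepsilon.\qedhere
\]
\end{proof}

A function of a word has \emph{degree at most $J$} if it is a sum of functions that each depend on at most $J$ positions. In the next lemma, neither $\cV$ nor $\rho$ depends on the problem.

\begin{lemma}\label{lem:space}
There are a linear space $\cV$ of real functions on $[B]^\ell$ and a function $\rho:[B]^\ell\to[0,\infty)$ such that:
\begin{enumerate}[(i)]
\item $\cV$ contains the constants, its elements have degree at most $J$, and $\dim\cV\le H^{3J}$;
\item $\E\rho\le2\alpha^{J/4}$;
\item for every problem in $\cP(B,\kappa)$ there is a function $\bff_0$, with all coordinates in $\cV$, such that $\norm{\bff(x)-\bff_0(x)}\le\rho(x)$ for all $x\in[B]^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $\bA_b=\bA-\alpha\Delta_b$ into the definition of $\bff$ gives
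\begin{equation}\label{eq:chaos}
\bff(x)=\sum_{j\ge1}(-\alpha)^j\sum_{1\le t_1<\dots<t_j\le\ell}\bA^{s_j}\Delta_{x_{t_j}}\cdots\bA^{s_2}\Delta_{x_{t_2}}\bA^{s_1}\bg_{x_{t_1}},
\end{equation}
where $s_u:=t_{u+1}-t_u-1$ and $t_{j+1}:=\ell+1$. We separate the dependence on the problem from the dependence on the word. First,
\[
\Delta_b=\sum_i\chi_i(b)\widehat\bW_i,\qquad\bg_b=\sum_i\chi_i(b)\widehat\bg_i,
\]
where $\widehat\bW_i:=\E[\chi_i(b)\bW_b]$ and $\widehat\bg_i:=\E[\chi_i(b)\bg_b]$ have norm at most one by Cauchy--Schwarz.

Next, let $R:=\lfloor\log_2\kappa\rfloor+1$. For $0\le r<R$, let $\mathbf Q_r$ be the spectral projector of $\bW$ for the interval $(2^{-r-1},2^{-r}]$, and put $\alpha_r:=2^{-r}\alpha$. Since $\bA=(1-\alpha_r)\bI+\alpha_r(\bI-2^r\bW)$, the binomial theorem gives
\[
\bA^s=\sum_{r<R}\sum_{d\ge0}h_{r,d}(s)\,(\bI-2^r\bW)^d\mathbf Q_r,\qquad h_{r,d}(s):=\binom sd\alpha_r^d(1-\alpha_r)^{s-d}.
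\]
Here $\norm{(\bI-2^r\bW)^d\mathbf Q_r}\le2^{-d}$. Also $0\le h_{r,d}\le1$ and $\sum_sh_{r,d}(s)=1/\alpha_r$, so $\sum_sh_{r,d}(s)^2\le\kappa/\alpha$.

For an index $v=((i_u,r_u,d_u))_{u=1}^j$ of length $j$, let $|v|:=\sum_ud_u$ and
\[
\varphi_v(x):=(-\alpha)^j\sum_{t_1<\dots<t_j}\prod_{u=1}^jh_{r_u,d_u}(s_u)\chi_{i_u}(x_{t_u}).
\]
Then~\eqref{eq:chaos} becomes a finite sum $\bff=\sum_v\mathbf c_v\varphi_v$. The vectors $\mathbf c_v$ depend only on the problem and satisfy $\norm{\mathbf c_v}\le2^{-|v|}$. Different tuples $(t_u)$ give orthogonal terms in $\varphi_v$ and have different gaps $(s_u)$. Hence $\E\varphi_v^2\le(\kappa\alpha)^j$. Using $\sum_d2^{-d/2}\le4$ and $R\le\kappa$, we obtain
\begin{equation}\label{eq:level}
\sum_{v\text{ of length }j}2^{-|v|/2}\,\E|\varphi_v|\le(4BR\sqrt{\kappa\alpha})^j\le\alpha^{j/4}.
\end{equation}

Let $D:=J\lceil\log(1/\alpha)\rceil$, and retain the indices with $j\le J$ and $|v|\le D$. Let $\cV$ be spanned by the constants and the retained $\varphi_v$. Let $\rho$ be the sum of $2^{-|v|}|\varphi_v|$ over all other indices. Then (iii) holds, and~\eqref{eq:level} gives
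\[
\E\rho\le\sum_{j>J}\alpha^{j/4}+2^{-D/2}\sum_{j\ge1}\alpha^{j/4}\le2\alpha^{J/4}.
\]
Finally, $R\le\log(1/\alpha)$ and $\binom{D+J}J\le(e(1+D/J))^J\le(3\log(1/\alpha))^J$, so
\[
\dim\cV\le\sum_{j=0}^J((B-1)R)^j\binom{D+j}j\le(BR)^J\binom{D+J}J\le H^{3J}.\qedhere
\]
\end{proof}

\subsection{The dictionary}

Choose a basis of $\cV$ that is orthonormal under the uniform distribution. For $x\in[B]^\ell$ and $b\in[B]$, let $\psi(x,b)\in\R^N$ list all products $\varphi(x)\chi_i(b)$ with $\varphi$ in this basis. Then $N\le H^{4J}$, $\E\psi\psi^\tran=\bI$, and $\E_b\psi(x,b)=\mathbf0$ for each $x$. We extend each word $U\in[B]^P$ periodically, and write $U[s]:=(U(s-\ell+1),\dots,U(s))$ for its window ending at $s$.

We use the following hypercontractive inequality~\cite[Theorem~10.21]{ODo14}: if a real function $\varphi$ of independent uniform letters in $[B]$ has degree at most $d$, then
\begin{equation}\label{eq:hyper}
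\E\varphi^4\le(9B)^d(\E\varphi^2)^2.
\end{equation}

\begin{lemma}\label{lem:dict}
There are words $U_1,\dots,U_M\in[B]^P$ with the same last $\ell$ letters, and a probability vector $\pi$ with $\pi_a\ge1/(3M)$, such that every window $U_a[s]$ is contracting and
\begin{equation}\label{eq:dict}
\sum_{a=1}^M\pi_a\sum_{s=1}^P\psi(U_a[s-1],U_a(s))=\mathbf0,\qquad\sum_{a=1}^M\frac{\pi_a}P\sum_{s=1}^P\rho(U_a[s])\le72\alpha^{J/4}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the common ending and the $M$ prefixes independently and uniformly. Each $U_a$ is then uniform in $[B]^P$. Put
\[
\psi_{a,s}:=\psi(U_a[s-1],U_a(s)),\qquad\Psi_a:=P^{-1/2}\sum_{s=1}^P\psi_{a,s}.
\]
The vector $\psi_{a,s}$ depends on the positions $s-\ell,\dots,s$ modulo $P$. Let $s\ne s'$. Since $P>2\ell$, after possibly exchanging $s$ and $s'$, the vector $\psi_{a,s'}$ does not depend on $U_a(s)$. Averaging over that letter gives $\E\psi_{a,s}\psi_{a,s'}^\tran=\mathbf0$.

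Write $\Psi_a=\Psi_a'+\Psi_a''$, where $\Psi'_a$ contains the terms with $\ell<s\le P-\ell$. These terms do not involve the common ending. So the $\Psi_a'$ are independent and centered, with covariance $(1-1/M)\bI$, while $\E\norm{\Psi_a''}^2=N/M$. Let $K:=(9B)^{J+1}\le H^{2J}$. By~\eqref{eq:hyper}, both $\E\norm{\Psi_a}^4$ and $\E\norm{\Psi'_a}^4$ are at most $N^2K$. By Markov's inequality, each of the following five bounds fails with probability at most $1/12$:
\begin{gather*}
\Norm{\frac1M\sum_a\Psi_a'}^2\le\frac{12N}M,\qquad\frac1M\sum_a\norm{\Psi_a''}^2\le\frac{12N}M,\qquad\max_a\norm{\Psi_a}^4\le12MN^2K,\\
\Norm{\frac1M\sum_a\Psi_a'(\Psi_a')^\tran-\Big(1-\frac1M\Big)\bI}_F^2\le\frac{12N^2K}M,\qquad\frac1{MP}\sum_{a,s}\rho(U_a[s])\le24\alpha^{J/4}.
\end{gather*}
By Lemma~\ref{lem:forget} and~\eqref{eq:room}, some window fails to be contracting with probability at most $MP\varepsilon\le1/12$. Fix an outcome for which none of these six failures occurs.

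Let $\bar\Psi:=\frac1M\sum_a\Psi_a$ and $\Sigma:=\frac1M\sum_a\Psi_a\Psi_a^\tran$. Then $\norm{\bar\Psi}\le2\sqrt{12N/M}$. Since $M\ge10^7N^4K$, every unit vector $\bu$ satisfies
\[
(\bu^\tran\Sigma\bu)^{1/2}\ge\Big(1-\frac1M-\sqrt{12N^2K/M}\Big)^{1/2}-\sqrt{12N/M}\ge2^{-1/2}.
\]
Consequently,
\[
|\Psi_a^\tran\Sigma^{-1}\bar\Psi|\le(12MN^2K)^{1/4}\cdot4\sqrt{12N/M}\le26(N^4K/M)^{1/4}\le\tfrac12.
\]
Take $\pi_a$ proportional to $1-\Psi_a^\tran\Sigma^{-1}\bar\Psi$. Then $1/(3M)\le\pi_a\le3/M$, which gives the bound on $\rho$. Moreover, $\sum_a\pi_a\Psi_a$ is a multiple of $\bar\Psi-\Sigma\Sigma^{-1}\bar\Psi=\mathbf0$.
\end{proof}

\subsection{Scheduling the words}

The next lemma adapts G\"unt\"urk's one-bit quantizer~\cite{Gun03} to an alphabet of $M$ symbols.

\begin{lemma}\label{lem:shape}
Let $\pi$ be a probability vector on $[M]$ with $\pi_a\ge1/(3M)$. There is a sequence $a_0,a_1,\dots$ in $[M]$ such that, for every $a\in[M]$, $m_*\ge1$ and $\Phi\in C^k(\R)$ vanishing on $[m_*,\infty)$,
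\[
\Big|\sum_{m\ge0}\Phi(m)(\mathbf1_{\{a_m=a\}}-\pi_a)\Big|\le4m_*M\,\frac{(\sigma k^2)^k}{k!}\norm{\Phi^{(k)}}_\infty.
\]
\end{lemma}

\begin{proof}
For $0\le i<k$, let $\tau_i:=1+\sigma i^2\le\sigma k^2$ and $\eta_i:=\prod_{l\ne i}\tau_l/(\tau_l-\tau_i)$. By Lagrange interpolation, $\sum_i\eta_iQ(\tau_i)=Q(0)$ for every polynomial $Q$ of degree less than $k$. In particular, $\sum_i\eta_i=1$. We have $\eta_0>0$. For $i\ge1$,
\[
\prod_{1\le l<k,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2((k-1)!)^2}{(k-1-i)!\,(k-1+i)!}\le2,\qquad\text{so}\qquad|\eta_i|\le\frac2{\sigma i^2}\prod_{l\ge1}\Big(1+\frac1{\sigma l^2}\Big).
\]
Thus the negative coefficients have total absolute value $\eta_-\le4/\sigma=1/(3M^2)$, and $\sum_i|\eta_i|\le2$.

Define $\bu_m\in\R^M$ recursively, starting from $\bu_m=\mathbf0$ for $m<0$. For $m\ge0$, form $\bv_m:=\pi+\sum_i\eta_i\bu_{m-\tau_i}$. Let $a_m$ be the index of a largest coordinate of $\bv_m$, and obtain $\bu_m$ by subtracting $1$ from that coordinate.

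We claim that the coordinates of $\bu_m$ sum to zero and are at least $-1$, and hence are at most $M-1$. If this holds before time $m$, then each coordinate of $\bv_m$ is at least
\[
\frac1{3M}-(1+\eta_-)-\eta_-(M-1)\ge-1.
\]
The coordinates of $\bv_m$ sum to one, so the largest is positive. This proves the claim at time $m$.

By the recursion, the sum in the lemma equals
\[
\sum_{m\ge0}\bu_m(a)\Big(\sum_i\eta_i\Phi(m+\tau_i)-\Phi(m)\Big).
\]
At most $2m_*$ terms are nonzero. By Taylor's theorem, each bracket is at most $2(\sigma k^2)^k\norm{\Phi^{(k)}}_\infty/k!$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $U_a$ and $\pi$ from Lemma~\ref{lem:dict}, and $(a_m)$ from Lemma~\ref{lem:shape}. \emph{The order consists of the first $T$ letters of the concatenation $U_{a_0}U_{a_1}U_{a_2}\cdots$.} Now fix any problem in $\cP(B,\kappa)$.

\paragraph{Step 1: the weighted mean of the limit cycles.}
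Since its windows are contracting, the periodic order $U_a$ has a unique $P$-periodic solution $\bz_a(s)$ of~\eqref{eq:rec}. It satisfies
\[
\bz_a(s)=\Pi(U_a[s])\bz_a(s-\ell)+\bff(U_a[s]).
\]
As $\norm{\bff(U_a[s])}\le\alpha\ell\sqrt B$, it follows that $\norm{\bz_a(s)}\le T$ and $\norm{\bz_a(s)-\bff(U_a[s])}\le T\varepsilon$. Let $\bar\bz_a:=\frac1P\sum_{s=1}^P\bz_a(s)$. Summing~\eqref{eq:rec} over one period gives
\[
\bW\bar\bz_a=-\frac1P\sum_{s=1}^P\big(\Delta_{U_a(s)}\bz_a(s-1)+\bg_{U_a(s)}\big).
\]
Replace $\bz_a(s-1)$ by $\bff_0(U_a[s-1])$, with $\bff_0$ from Lemma~\ref{lem:space}. This changes the $s$th term by at most $\rho(U_a[s-1])+T\varepsilon$. Each coordinate of $\Delta_b\bff_0(x)+\bg_b$ is a linear combination of the coordinates of $\psi(x,b)$. By~\eqref{eq:dict}, the new terms therefore cancel exactly when we average over $a$ with weights $\pi_a$. Hence
\begin{equation}\label{eq:cycles}
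\Norm{\sum_a\pi_a\bar\bz_a}\le\kappa\,(72\alpha^{J/4}+T\varepsilon).
\end{equation}

\paragraph{Step 2: the iterates follow the limit cycles.}
For $t\le T$ we have $\norm{\be_t}\le1+\alpha\sqrt B\,t\le T$. Write $t=mP+s$ with $1\le s\le P$. If $m\ge1$, then the last $\ell$ letters at time $t$ form the word $U_{a_m}[s]$, because all the words have the same ending. Thus $\norm{\be_t-\bz_{a_m}(s)}\le2T\varepsilon$. If $m=0$, then $\omega(t/T)\le e^{-T/P}\le\varepsilon$ by~\eqref{eq:room}. With $\Phi_s(m):=\omega((mP+s)/T)$, we conclude that
\begin{equation}\label{eq:follow}
\sum_{t=1}^T\omega(t/T)\be_t=\sum_{a=1}^M\sum_{s=1}^P\bz_a(s)\sum_{m\ge0}\Phi_s(m)\mathbf1_{\{a_m=a\}}+O(T^2\varepsilon).
\end{equation}

\paragraph{Step 3: the frequencies of the words.}
For $x>0$, Cauchy's estimate on the circle of radius $x/2$ about $x$ bounds the $i$th derivative of $e^{-1/x}$ by $i!\,(2/x)^ie^{-2/(3x)}\le3^i(i!)^2$. Since $\omega(x)=e^{-1/x}e^{-1/(1-x)}$ on $(0,1)$, the Leibniz rule gives $\norm{\omega^{(k)}}_\infty\le6^k(k!)^2$. Thus $\norm{\Phi_s^{(k)}}_\infty\le(6P/T)^k(k!)^2$.

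Apply Lemma~\ref{lem:shape} with $m_*=T/P$. By~\eqref{eq:room}, replacing $\mathbf1_{\{a_m=a\}}$ by $\pi_a$ changes the inner sum in~\eqref{eq:follow} by at most
\[
2T(6\sigma k^3P/T)^k\le2T\cdot T^{-k/2}\le2T\varepsilon.
\]
The function $\Phi_s$ vanishes at the negative integers. So Poisson summation gives
\[
\Big|\sum_{m\ge0}\Phi_s(m)-\frac TP\int\omega\Big|\le\sum_{j\ne0}\frac{\norm{\Phi_s^{(k)}}_{L^1}}{(2\pi|j|)^k}\le\frac TP\norm{\Phi_s^{(k)}}_\infty\le T\varepsilon.
\]
Therefore~\eqref{eq:follow} equals $T(\int\omega)\sum_a\pi_a\bar\bz_a+O(T^3\varepsilon)$. The normalizing sum in~\eqref{eq:avg} is at least a constant times $T$. Together with~\eqref{eq:cycles}, this yields
\[
\norm{\bar\bbeta_T-\hbeta}=O(\kappa\alpha^{J/4}+T^2\varepsilon).
\]
For large $C_0$ we have $J\ge\log T/(432\log H)$, and the first term, including its constant, is at most $\alpha^{J/8}\le T^{-\gamma/3456}$. Since $\gamma\le\log T$, the second is at most $T^{-\gamma/2}$. This proves the theorem. \qed

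\section{The lower bound}\label{app:lower}

\begin{proposition}\label{prop:rank}
Let $\alpha\in(0,1]$, and let $T,m,j$ be positive integers. There is a problem in $\cP(B,8)$ such that
\[
\Norm{\sum_{t=1}^Tw_t\be_t}\ge(T+2)^{-3/2}\Big(\frac{\alpha e^{-10m}}B\Big)^j
\]
for every order and all real weights that sum to one and of which fewer than $((B-1)m)^j$ are nonzero.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:rank}}

\paragraph{Step 1: an auxiliary problem on a tree.}
Let $\mathcal H$ have an orthonormal basis $\bv_u$ indexed by the words $u$ of length $1,\dots,j$ over the alphabet $[B-1]\times[m]$. We call the length of $u$ its \emph{depth}. Put
\[
\lambda_k:=\frac14+\frac k{16m},\qquad q_k:=1-\alpha\lambda_k,\qquad\delta:=\frac1{32\sqrt{Bm}}.
\]
Let $\bW\bv_u=\lambda_k\bv_u$ when $u$ ends in a letter $(i,k)$. Let $\bS_b\bv_u:=\sum_{i,k}\chi_i(b)\bv_{u(i,k)}$ when $u$ has depth less than $j$, and $\bS_b\bv_u:=\mathbf0$ otherwise. These images are orthogonal, so $\norm{\bS_b}\le\sqrt{Bm}$. Define
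\[
\bW_b:=\bW+\delta(\bS_b+\bS_b^\tran),\qquad\bg_b:=\delta\sum_{i,k}\chi_i(b)\bv_{(i,k)}.
\]
Then $\E\bW_b=\bW$, $\E\bg_b=\mathbf0$ and $\norm{\bg_b}\le\frac1{32}$. The spectrum of $\bW_b$ lies in $[\frac3{16},\frac38]$.

Let $\Gamma\succeq\mathbf0$ be the stationary covariance under independent sampling, that is, the unique solution of
\begin{equation}\label{eq:lyap}
\Gamma=\E\big[\bA_b\Gamma\bA_b+\alpha^2\bg_b\bg_b^\tran\big].
\end{equation}
It exists because $\norm{\bA_b}\le1-3\alpha/16$, and taking traces gives $\Tr\Gamma\le\alpha/192$.

\paragraph{Step 2: the covariance is far from having low rank.}
Equation~\eqref{eq:lyap} can be rewritten as $\Gamma=\Gamma_1+\mathcal T(\Gamma)$, where
\[
\Gamma_1:=\alpha^2\sum_{s\ge0}\bA^s\,\E[\bg_b\bg_b^\tran]\,\bA^s,\qquad\mathcal T(\bV):=\alpha^2\sum_{s\ge0}\bA^s\,\E[\Delta_b\bV\Delta_b]\,\bA^s.
\]
The map $\mathcal T$ preserves the Loewner order, so $\Gamma\succeq\Gamma_r:=\mathcal T^{r-1}(\Gamma_1)$ for all $r\ge1$.

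Let $\mathbf K$ be the $m\times m$ matrix with entries $1/(1-q_kq_l)$, and let $\mathbf G:=\alpha^2\delta^2\,\bI_{B-1}\otimes\mathbf K$. We claim that, for $r\le j$, the matrix $\Gamma_r$ is supported on depths at most $r$, and its diagonal block at depth $r$ is $\mathbf G^{\otimes r}$. For $r=1$ this follows from the orthonormality of the $\chi_i$. In the inductive step, only the part $\delta\bS_b$ of $\Delta_b$ can reach depth $r+1$. So the entry of $\Gamma_{r+1}$ indexed by $u(i,k)$ and $u'(i',l)$, with $u,u'$ of depth $r$, is
\[
\frac{\alpha^2\delta^2\,\mathbf1_{\{i=i'\}}}{1-q_kq_l}\,(\Gamma_r)_{u,u'},
\]
as claimed.

We have $1-q_kq_l\le5\alpha/8$ and $|q_k-q_l|=\alpha|k-l|/(16m)$. Cauchy's determinant formula then gives
\[
(\mathbf K^{-1})_{kk}=(1-q_k^2)\prod_{l\ne k}\Big(\frac{1-q_kq_l}{q_k-q_l}\Big)^2\le\alpha\Big(\frac{(10m)^{m-1}}{(k-1)!\,(m-k)!}\Big)^2\le\alpha\,(20^{m-1}e^m)^2.
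\]
Since $\mathbf K$ is positive definite, $\lambda_{\min}(\mathbf K)\ge1/\Tr\mathbf K^{-1}$. Therefore
\[
\lambda_{\min}(\mathbf G)\ge\frac{400\,\alpha}{1024\,Bm^2(20e)^{2m}}\ge\frac{\alpha e^{-10m}}B.
\]

Fix an order and weights as in the proposition. Let $\bz_t$ be the solution of~\eqref{eq:rec} for the auxiliary problem with $\bz_0=\mathbf0$, and put $\bV_t:=\bz_t\bz_t^\tran-\Gamma$. The subspace at depth $j$ has dimension $((B-1)m)^j$. It therefore contains a unit vector $\bu$ orthogonal to every $\bz_t$ with $w_t\ne0$. Since $\sum_tw_t=1$,
\begin{equation}\label{eq:rank}
\Norm{\sum_tw_t\bV_t}_F\ge\bu^\tran\Gamma\bu\ge\bu^\tran\Gamma_j\bu\ge\Big(\frac{\alpha e^{-10m}}B\Big)^j.
\end{equation}

\paragraph{Step 3: second moments as the error of a larger problem.}
Define linear maps and matrices by
\[
\mathcal W_b\bV:=\frac{\bV-\bA_b\bV\bA_b}\alpha,\qquad\mathcal C_b\bz:=\bA_b\bz\bg_b^\tran+\bg_b\bz^\tran\bA_b,\qquad\mathbf H_b:=\mathcal W_b\Gamma-\alpha\bg_b\bg_b^\tran.
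\]
Expanding $\bz_t\bz_t^\tran$ gives
\begin{equation}\label{eq:lift}
\bV_t=\bV_{t-1}-\alpha\big(\mathcal W_{b_t}\bV_{t-1}+\mathcal C_{b_t}\bz_{t-1}+\mathbf H_{b_t}\big),\qquad\bV_0=-\Gamma.
\end{equation}
Equip matrices with the Frobenius inner product. The map $\mathcal W_b$ is self-adjoint. Its eigenvalues are $a+a'-\alpha aa'$, where $a,a'$ are eigenvalues of $\bW_b$, and so they lie in $[\frac3{16},\frac34]$. Also $\norm{\mathcal C_b}\le\frac1{16}$ and $\norm{\mathbf H_b}_F\le\frac1{100}$. By~\eqref{eq:lyap}, $\sum_b\mathbf H_b=\mathbf0$.

The coupling in~\eqref{eq:lift} is triangular, whereas Hessians must be symmetric. We recover it as the derivative of a symmetric family. For $\zeta\in[-1,1]$, consider the problem on $\mathcal H\oplus(\mathcal H\otimes\mathcal H)$ whose mini-batch Hessians, gradients at the solution, and initial error are
\[
\begin{pmatrix}\bW_b&\zeta\mathcal C_b^*\\ \zeta\mathcal C_b&\mathcal W_b\end{pmatrix},\qquad\begin{pmatrix}\bg_b\\ \zeta\mathbf H_b\end{pmatrix},\qquad\begin{pmatrix}\mathbf0\\-\zeta\Gamma\end{pmatrix}.
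\]
The Hessians have spectrum in $[\frac18,\frac{13}{16}]$, so this problem belongs to $\cP(B,8)$. Its error $\be_t(\zeta)$ is a polynomial in $\zeta$ of degree at most $t+1$, and $\be_t(0)=(\bz_t,\mathbf0)$. The derivative at $\zeta=0$ of its second component satisfies~\eqref{eq:lift}, and hence equals $\bV_t$. Thus the polynomial $\mathbf r(\zeta):=\sum_tw_t\be_t(\zeta)$ satisfies $\norm{\mathbf r'(0)}\ge(\alpha e^{-10m}/B)^j$ by~\eqref{eq:rank}.

\paragraph{Step 4: one problem for all orders.}
Let $Q:=T+2$ and $\zeta_i:=\cos\frac{(2i-1)\pi}{2Q}$ for $i\in[Q]$. Expand $\mathbf r$ in Chebyshev polynomials, with vector coefficients $\mathbf c_0,\dots,\mathbf c_{Q-1}$. The $k$th Chebyshev polynomial has derivative at most $k$ in absolute value at zero. By Cauchy--Schwarz and discrete orthogonality,
\[
\norm{\mathbf r'(0)}^2\le\frac{Q^3}3\sum_{k\ge1}\norm{\mathbf c_k}^2\le Q^3\Big(\norm{\mathbf c_0}^2+\frac12\sum_{k\ge1}\norm{\mathbf c_k}^2\Big)=Q^3\cdot\frac1Q\sum_{i=1}^Q\norm{\mathbf r(\zeta_i)}^2.
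\]
The last average is the squared error on the direct sum of the problems with parameters $\zeta_1,\dots,\zeta_Q$. This direct sum does not depend on the order or the weights. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $m=\lceil\log(1/\alpha)\rceil$ and $j=\lfloor2\log T/\log H\rfloor+1$. Since $(B-1)m\ge H/2\ge\sqrt H$, we have $((B-1)m)^j>T$, so Proposition~\ref{prop:rank} applies to all weights. Since $H\le1/\alpha\le T$, we have $j\le3\log T/\log H$ and $\gamma\ge1$. Also $\alpha e^{-10m}/B\ge\alpha^{12}$. The error is therefore at least $T^{-2}\alpha^{12j}\ge T^{-2-36\gamma}\ge T^{-38\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For (i), apply Theorem~\ref{thm:upper} with $\alpha=T^{-1/C_0}$. This is allowed when $T\ge(B\kappa)^{8C_0}$, and it gives $\gamma\log T\ge\Lambda/C_0$.

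For (ii), let $\delta:=e^{-38\Lambda}\le T^{-38}$. We first find, for each $\alpha$, a problem on which the error is always at least $\delta$. If $\alpha<1/(2T)$, take the scalar problem with $\bW_b=1$, $\bg_b=0$ and $\be_0=1$, for which $\be_t\ge1/2$ for all $t\le T$. Otherwise, apply Proposition~\ref{prop:rank} with $m=\lceil\log T\rceil$ and $j=\lfloor2\log T/\log(B\log T)\rfloor+1$. Then $\alpha e^{-10m}/B\ge T^{-12}$, and the calculation in the previous proof gives the bound $\delta$.

On any problem in the class, $\norm{\be_t}\le1+t\sqrt B$. Differentiating~\eqref{eq:rec} then gives $\norm{\partial_\alpha\be_t}\le T^3$ for $t\le T$. Let $Q:=\lceil2T^3/\delta\rceil$, and take the direct sum of the problems for the step sizes $i/Q$, $i\in[Q]$. For any $\alpha\in(0,1]$, any order and any convex weights, one of the summands has error at least $\delta/2$. So the direct sum has error at least $\delta/(2\sqrt Q)\ge\delta^2$.
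\end{proof}

\section{The two \texorpdfstring{$1/T$}{1/T} barriers}\label{app:barriers}

Both proofs use two mirrored coordinates whose sum drifts in one direction, an idea from~\cite{RLP22,CLY23}.

\subsection{Proof of Proposition~\ref{prop:epoch}}

\paragraph{Small step sizes.}
Suppose $\alpha\le1/(32B)$. Let $\xi_1=1$, $\xi_2=-1$, and $\xi_b=0$ for $b>2$. Consider two coordinates $u^\pm$, started at zero, with mini-batch gradients $(\frac12\pm\frac14\xi_b)u^\pm-\frac12$. The solution is $u^+=u^-=1$, and the problem belongs to $\cP(B,8)$ after scaling by $2^{-1/2}$. With $q:=1-\alpha/2$ and $\eta:=\alpha/(4q)$,
\[
u_t^\pm=\frac\alpha2\sum_{s=0}^{t-1}q^s(1\mp\eta)^{n_1}(1\pm\eta)^{n_2},
\]
where $n_b$ counts the occurrences of $b$ among the last $s$ letters. For a permutation-based order, $|n_1-n_2|\le2$ and $\min(n_1,n_2)\ge s/B-2$. The average of $(1\mp\eta)^{n_1}(1\pm\eta)^{n_2}$ over the two signs is therefore at most
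\[
(1+\eta^2)(1-\eta^2)^{s/B-2}\le(1-\eta^2)^{-3}(1-\eta^2/B)^s.
\]
Summing the geometric series gives
\[
\frac{u_t^++u_t^-}2\le\frac1{(1-\alpha^2)(1+\alpha/(8B))}\le1-\frac\alpha{17B}.
\]
We also have $u_t^\pm\le\alpha T/2$ for $t\le T$. Using the first bound when $\alpha\ge1/T$ and the second otherwise, we get $(u_t^++u_t^-)/2\le1-1/(17BT)$ for all $t\le T$. Convex combinations preserve this inequality.

\paragraph{Large step sizes.}
Let $\mathcal K$ be the set of pairs $(\alpha,\nu)$, where $\alpha\in[1/(32B),1]$ and $\nu$ is a probability measure on $\Omega$ with $\nu(x_0=x_1=x_2)=0$. This set is compact in the weak topology. By Lemma~\ref{lem:rigid}, for each point of $\mathcal K$ there is a regular problem with $\int\bF\,d\nu\ne\mathbf0$, and we may scale it so that $\norm{\bg_b}\le\frac12$. By continuity and compactness, finitely many of these problems suffice. Their direct sum satisfies $\norm{\bF}\le1$ and $\norm{\int\bF\,d\nu}\ge c'$ on $\mathcal K$, where $c'>0$ depends only on $B$.

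Start this problem at $\be_0=\mathbf0$. Extend a permutation-based order to $t\le0$ by further permutations, and put $\nu:=\sum_tw_t\delta_{x^{(t)}}$. Then $(\alpha,\nu)\in\mathcal K$, so by~\eqref{eq:past} the error is at least $c'-\sum_tw_t(1-\alpha/2)^t$. The subtracted sum is itself the error on the scalar problem with $\bW_b=\frac12$, $\bg_b=0$ and $\be_0=1$. One of these two errors is therefore at least $c'/2$.

The direct sum of the three problems above proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:kink}}

Choose numbers $\xi_b$ with sum zero and $\frac14\le|\xi_b|\le\frac12$. Let
\[
\phi(u):=\tfrac38u^2-\tfrac18u|u|,\qquad L_b(u,u'):=\phi(u)+\phi(u')+\xi_b(u-u').
\]
The derivative $\phi'$ has slopes $\frac12$ and $1$, so these losses have the stated properties. Write $\bbeta_t=(u_t,u_t')$, and put $m_t:=u_t+u'_t$, $r_t:=|u_t|+|u_t'|$ and $q:=1-3\alpha/4\ge\frac14$. For every order,
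\[
m_{t+1}=qm_t+\frac\alpha4r_t.
\]
Since $|u-\alpha\phi'(u)|\le|u|$, the update gives $|u_t|+|u_{t+1}|\ge\alpha/4$, and likewise for $u'$. Hence $r_t+r_{t+1}\ge\alpha/2$, and so $m_{t+2}\ge q^2m_t+\alpha^2/32$. As $m_0=1$, $m_1\ge\frac14$ and $1-q^2\le3\alpha/2$, induction gives $m_t\ge\alpha/48$ for all $t$. Also $m_t\ge q^t\ge1-\alpha T$ for $t\le T$. Whichever side of $1/(2T)$ the step size lies on, we get $m_t\ge1/(96T)$ for all $t\le T$. Every convex combination of the iterates therefore has norm at least $1/(96\sqrt2\,T)\ge1/(140T)$. \qed

\end{document}
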